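# Robust and differentially private mean estimation at every corruption level

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistic computed from pooled data should protect each contributor and withstand contributors who lie. The estimator PRIME of Liu, Kong, Kakade and Oh does both for the mean, provided that the corrupted fraction $\alpha$ is below a small constant. We remove this restriction with a polynomial-time algorithm, PRISM. For every $\alpha<1/2$ it returns one estimate, and every term of its sample complexity is necessary up to logarithmic factors. When only a fraction $\gamma=1-\alpha\le 1/2$ of the data is clean, it returns a short list of candidates. In that regime pure differential privacy costs $\widetilde O(d\log R/(\gamma\varepsilon))$ samples for a mean of norm at most $R$ in dimension $d\ge1/\gamma$. This is optimal and improves on the best known bound, $\widetilde O(d\log R/(\gamma^5\varepsilon))$. Under approximate privacy with polynomially small $\delta$, the cost falls to $\widetilde O(d/(\sqrt\gamma\,\varepsilon))$, and we prove a matching lower bound.

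## 1 Introduction

An analyst who collects data from many parties may not be able to vouch for most of them, and is still obliged to protect them all. Differential privacy (DP) formalizes that obligation, and adversarial corruption models the lack of trust. We study mean estimation in $\mathbb R^d$ under both.

Liu, Kong, Kakade and Oh [1] gave the first efficient algorithm for this problem. Their estimator PRIME has error $O(\alpha\sqrt{\log(1/\alpha)})$ on sub-Gaussian data and uses $\widetilde O(d/\alpha^2+d^{3/2}\log(1/\delta)/(\alpha\varepsilon))$ samples. Hopkins, Kamath, Majid and Narayanan [2] reduced $d^{3/2}$ to $d$. Both results assume that $\alpha$ is below a small constant.

Heavier corruption is less well understood. A single estimate is meaningful for all $\alpha<1/2$. Beyond $1/2$, one asks for a short list containing a good estimate [5]. Chen, Sridharan and Steurer [3] recently gave an efficient private algorithm for the list problem. Its privacy cost is linear in $d$, but grows as $\gamma^{-5}$ in the clean fraction $\gamma=1-\alpha$. What does privacy really cost when corruption is heavy? We answer this question up to logarithmic factors.

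**Sub-Gaussian distributions.** We introduce PRISM (PRIvate Subspace-based Mean estimation). Its first guarantee extends that of PRIME to the breakdown point.

**Theorem 1** (Informal Theorem 6, one estimate). *For every $\alpha<1/2$, a polynomial-time $(\varepsilon,\delta)$-DP algorithm estimates the mean of an $\alpha$-corrupted sub-Gaussian sample with identity covariance to error $O\big(\alpha\sqrt{\log\frac1{\alpha(1-2\alpha)}}\big)$, if*
$$n=\widetilde\Omega\Big(\frac d{\alpha^2}+\frac d{\alpha\varepsilon}+\frac{\log(1/\delta)}\varepsilon+\frac d{1-2\alpha}+\frac1{(1-2\alpha)\varepsilon}\Big).$$

All five terms are necessary (§4). In particular, the extra privacy cost of approaching $\alpha=1/2$ is dimension-free. For small $\alpha$ the bound agrees with [2], except that our first two terms hide no logarithmic factors.

| | Corruption | Privacy | Samples |
|---|---|---|---|
| PRIME [1] | $\alpha\le c$ | $(\varepsilon,\delta)$ | $\frac d{\alpha^2}+\frac{d^{3/2}\log(1/\delta)}{\alpha\varepsilon}$ |
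| [2] | $\alpha\le c$ | $(\varepsilon,\delta)$ | $\frac d{\alpha^2}+\frac d{\alpha\varepsilon}+\frac{\log(1/\delta)}\varepsilon$ |
| [4], Gaussian data | $\alpha$ near $1/2$ | none | $d^{O(\log\frac1{1-2\alpha})}$ |
| Theorem 6 | $\alpha<1/2$ | $(\varepsilon,\delta)$ | $\frac d{\alpha^2}+\frac d{\alpha\varepsilon}+\frac{\log(1/\delta)}\varepsilon+\frac{d+1/\varepsilon}{1-2\alpha}$ |

*Table 1: Sample sizes for one estimate, with logarithmic factors omitted.*

Our main improvement is for corruption beyond $1/2$.

**Theorem 2** (Informal Theorem 5, a list). *For every $\alpha=1-\gamma<1$ and $d\ge1/\gamma$, a polynomial-time $(\varepsilon,\delta)$-DP algorithm returns $\lceil2/\gamma\rceil$ or fewer points, one of them within $O(\sqrt{\log(2/\gamma)/\gamma})$ of the mean, if*
$$n=\widetilde\Omega\Big(\frac d\gamma+\frac d\varepsilon\min\Big\{\frac1\gamma,\sqrt{\frac{\log(1/\delta)}\gamma}\Big\}+\frac{\log(1/\delta)}{\gamma\varepsilon}\Big).$$
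*If $\|\mu\|\le R$, the same holds with $\delta=0$ and $n=\widetilde\Omega(d\log R/(\gamma\varepsilon))$.*

The formal version also allows the smallest possible list size, $\lfloor1/\gamma\rfloor$.

**Heavy-tailed distributions.** PRISM uses only a second-moment bound on the clean points. It therefore applies in the bounded-covariance setting of [3].

**Theorem 3** (Informal Theorem 8). *Suppose the covariance is at most $\mathbf I$. With the sample sizes of Theorem 2, PRISM returns $O(1/\gamma)$ points. The error is $O(\gamma^{-1/2})$ if the adversary only adds points, and $O(\gamma^{-1})$ if it replaces them.*

The list size and both error rates are optimal [3, 6].

| | Earlier upper bound | This paper | Lower bound (§4) |
|---|---|---|---|
| $(\varepsilon,0)$-DP | $\frac{d\log R}{\gamma^5\varepsilon}$ [3] | $\frac{d\log R}{\gamma\varepsilon}$ | $\frac{d\log R}{\gamma\varepsilon}$ |
| $(\varepsilon,\delta)$-DP | as above | $\frac d{\sqrt\gamma\,\varepsilon}$ | $\frac d{\sqrt\gamma\,\varepsilon}$ |

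*Table 2: The cost of privacy for a list, on top of the $d/\gamma$ samples used without privacy. Logarithmic factors other than $\log R$ are omitted. Here $d\ge C/\gamma$, $R\ge C/\gamma^2$, and $\delta$ is polynomially small.*

Up to logarithms, approximate privacy is thus free once $\varepsilon\ge\sqrt\gamma$, while pure privacy always costs a factor $1/\varepsilon$.

### 1.1 Technical contributions

Let $k\approx1/\gamma$. As in [3, 8], we find a subspace of dimension $O(k)$ that passes near the mean, and then build the list inside it. We cannot afford to release a $d\times d$ covariance matrix, which is the source of the $d^{3/2}$ in PRIME. We also cannot afford a high-dimensional search for each of the $k$ candidates.

Our first contribution is a filter that runs inside a noisy block power method. Each filtering step bounds the sensitivity of the next multiplication, so the matrix being powered changes at every step. We show that the power method still works because these matrices decrease. The filter makes polylogarithmically many queries, each an average with $\widetilde O(dk)$ coordinates.

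This analysis needs centered noise in every direction. Our second contribution supplies such noise under pure DP. It is a log-concave exponential mechanism that is private on all inputs and is close in total variation to an unbiased Gaussian on inputs with a small second moment.

We also give a fingerprinting lower bound that applies directly to lists.

### 1.2 Preliminary on differential privacy

Two datasets of size $n$ are *neighbors* if they differ in one entry. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\mathbb P(\mathcal A(S')\in E)+\delta$ for all neighbors $S,S'$ and events $E$. We take $\varepsilon\in(0,1]$ and $\delta\in[0,1/3]$. Besides the Laplace mechanism and basic composition, we use four standard facts [19, 20, 21].

- **(P1)** Any $j$ adaptively chosen $(\varepsilon_0,0)$-DP mechanisms are together $(\varepsilon,\delta)$-DP if $\varepsilon_0\le\varepsilon/(C\min\{j,\sqrt{j\log(1/\delta)}\})$.
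- **(P2)** Answering $j$ adaptive queries with noise $\mathcal N(0,\sigma^2\mathbf I)$ is $(\varepsilon,\delta)$-DP if each $\sigma$ is at least $C\sqrt{j\log(1/\delta)}/\varepsilon$ times the $\ell_2$ sensitivity of its query.
- **(P3)** For a score of sensitivity one, sampling with probability proportional to $e^{\varepsilon\cdot\mathrm{score}/2}$ is $(\varepsilon,0)$-DP. Among $M$ options, it comes within $2(\log M+u)/\varepsilon$ of the best score with probability $1-e^{-u}$.
- **(P4)** Add $\mathrm{Lap}(2/\varepsilon)$ to the count of every nonempty bin of a fixed partition. Reporting the bins above a fixed threshold of at least $1+(2/\varepsilon)\log(2/\delta)$ is $(\varepsilon,\delta)$-DP.

### 1.3 Problem formulation

We use the model of [1], with the range of $\alpha$ enlarged.

**Assumption 1.** The clean sample consists of $n$ i.i.d. points with mean $\mu\in\mathbb R^d$ and covariance $\mathbf I$, satisfying $\mathbb Ee^{\langle v,x-\mu\rangle}\le e^{\|v\|^2/2}$ for all $v$. An adversary sees them and overwrites $\alpha n$ of them, for a known $\alpha=1-\gamma\in(0,1)$. We observe the result $S=(x_1,\dots,x_n)$.

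When $\delta>0$, the mean is unrestricted. When $\delta=0$, we are given $R\ge3$ with $\|\mu\|\le R$. Most of the analysis uses only the following deterministic property.

**Definition 1.1.** For an integer $k\ge2$, a *$k$-cluster* of $S$ is a pair $(G,\mu)$ with $G\subseteq[n]$, $|G|\ge n/k$ and $\frac1{|G|}\sum_{i\in G}(x_i-\mu)(x_i-\mu)^\top\preceq\mathbf I$.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $P_U$ for the orthogonal projection onto $U$. The letters $C$ and $c$ denote large and small absolute constants that may change between occurrences. Let $L=\log(ndk\log R)$, where $\log R$ is read as $1$ if $\delta>0$. The notations $\widetilde O$ and $\widetilde\Omega$ hide powers of $L$. Put $\kappa=\min\{k,\sqrt{k\log(1/\delta)}\}$, so that $\kappa=k$ if $\delta=0$, and define
$$n_0(k)=\begin{cases}C\big((d+k)\kappa L^C+k\log(1/\delta)\big)/\varepsilon,&\delta>0,\\ C(d+k)kL^C(\log R)/\varepsilon,&\delta=0.\end{cases}$$
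"With high probability" (w.h.p.) means with failure probability $e^{-CL}$, for as large a constant as we need. Running times count operations on real numbers. We split the privacy budget into a constant number of parts and suppress that constant.

**Outline.** We describe PRISM in §2, state its guarantees in §3 and give lower bounds in §4. Appendix A covers related work and Appendix B treats heavy tails. The remaining appendices contain the proofs.

## 2 PRISM: efficient algorithm for every corruption level

In this section and Appendices C–F, we fix a dataset with a $k$-cluster $(G,\mu)$ and assume $n\ge n_0(k)$. By padding with zero coordinates, we also assume $d\ge k$.

### 2.1 Background on (non-private) filtering with a minority of clean points

A filter maintains weights $w:\mathbb R^d\to[0,1]$, which only decrease. We write $w_i=w(x_i)$. Given a score $\tau$ with values in $[0,1]$ on the support of $w$, a step replaces $w$ by $w(1-\tau)$. Call the step *safe* if
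$$\frac1{|G|}\sum_{i\in G}w_i\tau(x_i)\le\frac1{10n}\sum_{i=1}^nw_i\tau(x_i).$$
The next lemma is a version of the standard analysis [8, 10].

**Lemma 2.1.** *(a) All safe steps together remove weight at most $|G|/10$ from $G$.*

*(b) Suppose $\sum_{i\in G}w_i\ge|G|/2$. If an orthogonal projection $\Pi$ satisfies $\|\frac1n\sum_iw_i\Pi x_ix_i^\top\Pi\|\le\lambda$ with $\lambda\ge1$, then $\|\Pi\mu\|^2\le8k\lambda$.*

It therefore suffices to make the weighted second moment $O(1)$ outside a subspace of dimension $O(k)$.

### 2.2 A framework of private averages

Our weight functions are determined by earlier private outputs, so they are public as functions of $x$. The filters then see the data only through averages.

A *query* is a pair $(\phi,\sigma)$ with $\phi:\mathbb R^d\to\mathbb R^p$, $p\le e^{O(L)}$, and
$$\sup_x\|\phi(x)\|^2\le CL^{10}\sigma^2kd^2.\tag{1}$$
We call it *spread* if
$$\Big\|\frac1n\sum_i\phi(x_i)\phi(x_i)^\top\Big\|\le CL^{10}\sigma^2kd.\tag{2}$$
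Matrix-valued maps are treated as vectors. An *ideal answer* is $\frac1n\sum_i\phi(x_i)$ plus noise that, given the data and the past, is a centered Gaussian with covariance at most $\sigma^2\mathbf I$.

**Novelty.** The Gaussian mechanism gives ideal answers, but it needs $\delta>0$. The following mechanism gives nearly ideal answers with $\delta=0$.

**Algorithm.** Take $\Lambda>0$ and $z_1,\dots,z_n\in\mathbb R^p$ with $\|z_i\|^2\le\Lambda$. For $v\in[0,1]^n$, put $\bar z_v=\sum_iv_iz_i$ and $\Sigma_v=\sum_iv_iz_iz_i^\top$. Define
$$F(\theta)=\min_{v\in[0,1]^n,\ s\ge0}\Big\{s+\sum_i(1-v_i)\ :\ \begin{pmatrix}s&(\theta-\bar z_v)^\top\\ \theta-\bar z_v&\Lambda\mathbf I-\Sigma_v\end{pmatrix}\succeq0\Big\}.\tag{3}$$
This measures how much mass must be deleted and inserted to reach sum $\theta$ with second moment at most $\Lambda\mathbf I$. The mechanism samples from $\pi(\theta)\propto e^{-\varepsilon F(\theta)/4}$.

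**Lemma 2.2.** *(a) The mechanism is $(\varepsilon,0)$-DP, and $\pi$ is log-concave.*

*(b) With probability $1-e^{-u}$, $F(\theta)\le\min F+8(p+u)/\varepsilon$.*

*(c) Let $\beta\in(0,1/2)$. If $\Sigma_{\mathbf 1}\preceq\Lambda\mathbf I/2$ and $\varepsilon\Lambda\ge C\log(np/\beta)\max_i\|z_i\|^2$, then $\pi$ is within total variation distance $\beta$ of $\mathcal N\big(\bar z_{\mathbf 1},\frac2\varepsilon(\Lambda\mathbf I-\Sigma_{\mathbf 1})\big)$.*

**Proposition 2.3.** *Let $Q=C(L^4+\log R)$. Any $Q$ adaptive queries can be answered under $(\varepsilon,\delta)$-DP so that each answer to a spread query is within total variation distance $e^{-CL}$ of an ideal answer.*

By coupling, we treat answers to spread queries as ideal in all accuracy proofs. Privacy never relies on (2).

### 2.3 Filtering inside a noisy power method

**Novelty.** Multiplying a block $V$ by the second moment matrix has low sensitivity only if every $\|V^\top x_i\|$ is small. Discarding the points that violate this makes the matrix depend on $V$, which destroys the randomness that the power method needs. We instead filter using one run of the method, and then replay the earlier multiplications with fresh noise. We also project out a sampled block at each step, so that an offset of $\mu$ does not make the clean points look like outliers.

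**Algorithm 1: PowerFilter$(U)$.** Set $m=\lceil C(k+L)\rceil$, $b=Cd$, $T=\lceil\log_2(2d)\rceil$ and $\rho=10T\lceil\log_2b\rceil$. Start with $w(x)=\mathbf 1\{\|P_{U^\perp}x\|^2\le b\}$ and $\lambda=b$. While $\lambda\ge6400$, run an epoch and then halve $\lambda$. Finally return $U$.

An epoch sets $\tau_0=\lambda d/400$ and does the following for $t=1,\dots,T$.

1. Add the columns of Sketch$(t)$ to $U$, and set $\Pi_t=P_{U^\perp}$.
2. Let $V$ be a fresh output of Sketch$(t)$, and put $\tau(x)=\|V^\top\Pi_tx\|^2/m$. Set $w(x)=0$ wherever $\tau(x)>\rho\tau_0$.
3. Query $(w\tau,\ \tau_0/(C\sqrt L))$. If the answer exceeds $11\tau_0$, multiply $w$ by $1-\tau/(\rho\tau_0)$ and repeat this step. Otherwise set $w^{(t)}=w$.

*Sketch$(t)$.* Draw fresh standard Gaussian matrices $\Xi_1,\dots,\Xi_t\in\mathbb R^{d\times m}$, and let $V_1=\Xi_1$. For $s<t$, let $V_{s+1}$ be $\Xi_{s+1}$ plus the answer to the query with $\sigma=1/20$ and
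$$\phi(x)=\frac4\lambda\,w^{(s)}(x)\,yy^\top V_s\,\mathbf 1\{\|V_s^\top y\|^2\le4m\rho\tau_0\},\qquad y=\Pi_sx.\tag{4}$$
Return $V_t$.

**Lemma 2.4.** *Suppose $\dim U\le2k$ and $\mathrm{dist}(\mu,U)=O(\sqrt d)$. W.h.p., PowerFilter makes $O(L^4)$ queries and returns $U'\supseteq U$ with $\dim U'=O(kL^3)$ and $\mathrm{dist}(\mu,U')=O(\sqrt k)$.*

### 2.4 From a subspace to a list

Two further routines are described in Appendices E and F. The first removes the factor $L^3$ from the dimension, which would otherwise enter the error.

**Lemma 2.5.** *Let $D=\Theta(kL^3)$, $\dim W\le D$ and $\|P_W\mu\|=O(\sqrt D)$. W.h.p., Compress$(W)$ makes $O(L^4)$ queries and returns $W'\subseteq W$ with $\dim W'<80k$ and $\|P_W\mu-P_{W'}\mu\|=O(\sqrt k)$.*

The second improves a list inside a subspace.

**Lemma 2.6.** *Let $\dim U\le D$ and $\Delta\ge2000\sqrt D$. Suppose $\mathcal L\subset U$ has at most $2k$ points and $\mathrm{dist}(P_U\mu,\mathcal L)\le\Delta$. With probability $1-1/(1000Q)$, Halve$(U,\mathcal L,\Delta)$ returns a list with the same properties for $\Delta/2$. It makes two queries and $2k$ calls to (P3).*

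To *refine* a list in $U$ means to apply Halve until $\Delta<2000\sqrt D$.

**Algorithm 2: PRISM.**

1. If $\delta=0$, start with $\mathcal L=\{0\}$ and $\Delta=R$. Otherwise apply (P4), with threshold $0.6n/k$, to a uniformly shifted grid of side $Cd^{3/2}$. Let $\mathcal L$ be the centers of the reported cubes and $\Delta=Cd^2$.
2. Refine $\mathcal L$ in $\mathbb R^d$ to get $\mathcal L_1$.
3. Let $U_1=\text{PowerFilter}(\mathrm{span}\,\mathcal L_1)$. Refine $\mathcal L_1$ in $U_1$ to get $\mathcal L_2$.
4. Let $U_2=\mathrm{span}\,\mathcal L_2+\text{Compress}(U_1\cap\mathcal L_2^\perp)$. Refine $\mathcal L_2$ in $U_2$ and return the result.

On every input, $\phi(x)$ is replaced by zero wherever it would violate (1). The algorithm stops and returns $\{0\}$ if a step is undefined, a list exceeds $2k$ points, or more than $Q$ queries are needed.

## 3 Analyses of PRISM

The following theorem makes no distributional assumption. All three theorems of this section are proved in Appendix G.

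**Theorem 4.** *PRISM is $(\varepsilon,\delta)$-DP and runs in time polynomial in $n,d$ and $\log R$ whenever $n\ge n_0(k)$. For every dataset and every $k$-cluster $(G,\mu)$ of it (with $\|\mu\|\le R$ if $\delta=0$), it returns at most $2k$ points. With probability $0.99$, one of them is within $O(\sqrt k)$ of $\mu$.*

One more round of noisy counts shortens the list.

**Theorem 5.** *Let $\ell\ge1$ be an integer with $\eta=\gamma-\frac1{\ell+1}>0$, and let $k=\lceil1/\gamma\rceil$. Suppose*
$$n\ge n_0(k)+C\Big(\frac d\eta+\frac{\kappa\log(2k)}{\eta\varepsilon}\Big).$$
*There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that returns at most $\ell$ points. Under Assumption 1, with probability $0.95$, one of them is within $O(\sqrt{\log(2/\eta)/\gamma})$ of $\mu$.*

The condition $\eta>0$ says that the data cannot contain $\ell+1$ disjoint clusters of the clean size. For $\ell=1$ it reads $\alpha<1/2$. In that case, two more draws from the mechanism (3) give the sharp error.

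**Theorem 6.** *Let $\alpha\in(0,1/2)$ and $\delta>0$, and suppose*
$$n\ge C\Big(\frac d{\alpha^2\log(1/\alpha)}+\frac d{\alpha\varepsilon}+\frac{d+1/\varepsilon}{1-2\alpha}+\frac{\log(1/\delta)+d\log^C(2nd)}\varepsilon\Big).$$
*There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that, under Assumption 1, achieves*
$$\|\hat\mu-\mu\|=O\Big(\alpha\sqrt{\log\tfrac1{\alpha(1-2\alpha)}}\Big)$$
*with probability $0.9$. The same holds for $\delta=0$ with the last term replaced by $n_0(2)$.*

**Run-time.** If $\kappa$ is replaced by $\sqrt{k\log(1/\delta)}$, the Gaussian mechanism can answer every query. Theorems 4 and 5 then need no semidefinite programming, and the running time is $nd(kL)^{O(1)}$.

## 4 Lower bounds on the sample complexity

**Theorem 7.** *Suppose an $(\varepsilon,\delta)$-DP algorithm returns at most $\ell$ points. Suppose also that for every $\mu$ and every $\alpha$-corruption of $n$ samples from $\mathcal N(\mu,\mathbf I)$, one of these points is within $r$ of $\mu$ with probability $0.9$.*

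*(a) If $d\ge C\log(2\ell)$ and $\delta\le\varepsilon/\sqrt d$, then $\gamma n\ge cd/(\varepsilon r\sqrt{\log(2\ell)})$.*

*(b) If $\delta>0$, then $\gamma n\ge\log(0.9\varepsilon/\delta)/\varepsilon$.*

*(c) If $\delta=0$ and accuracy is required only for $\|\mu\|\le R$, then $\gamma n\ge\big(d\log\frac R{2r}-\log(2\ell)\big)/\varepsilon$.*

*(d) If $\ell=1$, $\alpha<1/2$ and $\delta\le\varepsilon/10$, then $(1-2\alpha)n\ge\max\{1/\varepsilon,\ cd/r^2-1\}$.*

*All four bounds hold even if the adversary only adds points.*

The proof is in Appendix H. Parts (b) and (c) are the usual packing arguments; see also [3]. With $\ell=O(1/\gamma)$ and $r=\widetilde O(\gamma^{-1/2})$, parts (a) and (c) give the last column of Table 2. For $d\ge C$ and $\delta\le\varepsilon^2/(10d)$, parts (a), (b) and (d) give the last four terms of Theorem 1 up to logarithms. The first term is needed even for clean, public data.

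## 5 Conclusion

Efficient private mean estimation is possible at every corruption level, with a nearly optimal privacy cost. Three questions remain.

- When $\delta$ is positive but superpolynomially small, our bounds on the coefficient of $d/\varepsilon$ for lists differ by a factor $\min\{\sqrt{\log(1/\delta)},\gamma^{-1/2}\}$.
- Higher moments allow sub-Gaussian list decoding with error below $\gamma^{-1/2}$, at the price of many more samples [3, 6]. Our algorithm does not address that regime.
- We have not optimized constants or logarithmic factors, and a practical version would need further work.

# Appendix

## A Related work

**Private statistical analysis.** The closest work is [3]. It finds a subspace by privately sampling a sketch of a sum-of-squares solution, and then subsamples and aggregates. We share the goal of a subspace, but carry out both steps differently.

The score (3) belongs to the inverse-sensitivity family [2, 16], and log-concave exponential mechanisms with semidefinite scores come from [15]. A pure-DP mechanism that approximates a Gaussian release appears in [17], with a guarantee on average over sub-Gaussian inputs. Lemma 2.2(c) instead holds for each input satisfying two norm bounds, as our adaptive queries on corrupted data require.

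The noisy power method is due to [11]. Compress uses the recursive preconditioning of [13]. Halve combines the projection-and-net approach to dense balls [14] with the shrinking radius of [26]. Theorem 7(a) adapts fingerprinting in its score form [13, 18].

**Robust estimation.** List-decodable mean estimation was introduced in [5], and the optimal error under bounded covariance is achieved efficiently in [7, 8]. The whitened scores in Compress are those of the SIFT algorithm [8]. Filters that finish in polylogarithmically many rounds use matrix exponentials [10] or powers of the current covariance [9]. Step 1 of PowerFilter is a randomized range finder [12]. Shortening a list by counting the points that support each candidate is a standard idea; see, for example, [6].

## B Main results under heavy-tailed distributions

**Assumption 2.** The clean distribution has mean $\mu$ and covariance at most $\mathbf I$. Under *additive* corruption, the adversary sees $\gamma n$ i.i.d. points and adds $(1-\gamma)n$ others. Under *strong* corruption, it sees $n$ i.i.d. points and overwrites $(1-\gamma)n$ of them.

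**Theorem 8.** *Let $k=\lceil2/\gamma\rceil$ and $n\ge n_0(k)+Cd\log(2d)/\gamma$. PRISM, run on suitably scaled data, is $(\varepsilon,\delta)$-DP and returns at most $2k$ points. Under Assumption 2, with probability $0.9$, its error is $O(\gamma^{-1/2})$ under additive corruption and $O(\gamma^{-1})$ under strong corruption.*

*Proof.* Let $M$ be the number of clean points drawn, so $M=\gamma n$ or $M=n$. Call a clean point *short* if $\|x-\mu\|^2\le b:=400dM/(\gamma n)$. The expected number of other clean points is at most $\gamma n/400$. So there are at most $\gamma n/2$ of them with probability $0.995$.

By the matrix Chernoff bound [25], the sum of $(x-\mu)(x-\mu)^\top$ over the short points has norm at most $2M$, except with probability $de^{-M/(3b)}\le0.005$.

Let $G$ be the short points present in $S$. Then $|G|\ge\gamma n/2$, and their second moment about $\mu$ is at most $s^2\mathbf I$ with $s^2=4M/(\gamma n)$. Theorem 4, applied to $S/s$, gives error $O(s\sqrt k)$. ∎

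## C The analysis of private averages

### C.1 Proof of Lemma 2.2

**(a)** The feasible set in (3) is jointly convex in $(\theta,v,s)$, so $F$ is convex. Feasibility implies $\Sigma_v\preceq\Lambda\mathbf I$, hence $\|\bar z_v\|\le\sqrt{n\Lambda}$, and also $\|\theta-\bar z_v\|^2\le s\Lambda$. Together with the choice $v=0$, this gives
$$\|\theta\|\le\sqrt\Lambda\big(\sqrt n+\sqrt{F(\theta)}\big),\qquad0\le F(\theta)\le n+\|\theta\|^2/\Lambda.\tag{5}$$
So $\pi$ is a well-defined log-concave density.

Given a feasible $(v,s)$ and an index $j$, add $v_j$ to $s$ and set $v_j=0$. The matrix in (3) increases by $v_j\binom1{z_j}\binom1{z_j}^\top$, and the objective increases by at most $2$. The new solution is feasible for every value of $z_j$. Thus $F$ has sensitivity $2$, and (P3) gives privacy.

**(b)** Let $f=\varepsilon(F-\min F)/4$, with minimizer $\theta_0$. Convexity gives $f(\theta_0+y/2)\le f(\theta_0+y)/2$, so $\int e^{-f/2}\le2^p\int e^{-f}$. This says $\mathbb E_\pi e^{f/2}\le2^p$. Apply Markov's inequality.

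**(c)** Let $\nu$ be the stated Gaussian. Define
$$a_i(\theta)=z_i^\top(\Lambda\mathbf I-\Sigma_{\mathbf 1})^{-1}(\theta-\bar z_{\mathbf 1}),\qquad\mathcal K_t=\{\theta:\max_i|a_i(\theta)|\le0.4t\}.$$
By Schur complements, $F(\theta)$ is the minimum over $v\in[0,1]^n$ of the convex function
$$\sum_i(1-v_i)+(\theta-\bar z_v)^\top(\Lambda\mathbf I-\Sigma_v)^{-1}(\theta-\bar z_v).$$
Its $i$-th partial derivative at $v=\mathbf 1$ is $-1-2a_i+a_i^2$, which is negative for $\theta\in\mathcal K_1$. So $v=\mathbf 1$ is optimal there, and $\pi$ is proportional to $\nu$ on $\mathcal K_1$.

It remains to show that $\pi$ has little mass outside $\mathcal K_1$. Since $\|z_i\|^2\le\varepsilon\Lambda$, (5) gives $|a_i|\le2\sqrt\varepsilon(2\sqrt n+\sqrt F)$. Also $\min F=0$. By (b),
$$\pi(\mathcal K_{t_*})\ge1-\beta/4\qquad\text{for }t_*=C\sqrt{n+p+\log(1/\beta)}.$$
Under $\nu$, each $a_i$ is a centered Gaussian with variance at most $4\|z_i\|^2/(\varepsilon\Lambda)$. The hypothesis and a union bound give $\nu(\mathcal K_{1/2})\ge e^{-\beta/(8t_*)}$.

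The sets $\mathcal K_t$ are dilates of a convex set about $\bar z_{\mathbf 1}$. By the Prékopa–Leindler inequality, $h(t)=\log\pi(\mathcal K_t)$ is therefore concave. Proportionality on $\mathcal K_1$ gives $h(1)-h(1/2)\le\beta/(8t_*)$, so concavity gives $h(t_*)\le h(1)+\beta/4$. Hence $\pi(\mathcal K_1)\ge1-\beta/2$.

Both $\pi$ and $\nu$ give $\mathcal K_1$ mass at least $1-\beta/2$, and they have the same conditional law on it. ∎

### C.2 Proof of Proposition 2.3

If $\kappa<k$, add noise $\mathcal N(0,\sigma^2\mathbf I)$. By (1), the sensitivity is $O(L^5\sigma d\sqrt k/n)$. So (P2) applies once $n\ge CL^5d\sqrt{Qk\log(1/\delta)}/\varepsilon$.

If $\kappa=k$, use Lemma 2.2 with budget $\varepsilon_0=\varepsilon/Q$, vectors $z_i=\phi(x_i)$ and $\Lambda=\varepsilon_0n^2\sigma^2/2$. Return $\theta/n$. Suppose $n\ge CL^{10}kd/\varepsilon_0$. Then (1) gives $\|z_i\|^2\le\Lambda$ and the second hypothesis of part (c), with $\beta=e^{-CL}$. For a spread query, (2) gives the first hypothesis. The resulting Gaussian has the right mean, and its covariance is at most $2\Lambda\mathbf I/(\varepsilon_0n^2)=\sigma^2\mathbf I$.

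In both cases $n\ge n_0(k)$ suffices. ∎

### C.3 Sampling in polynomial time

Scale so that $\Lambda=1$. The semidefinite program (3) is strictly feasible at $v_i=1/(2n)$, so $F$ can be evaluated to exponential precision in polynomial time. By (5) and Lemma 2.2(b), all but $\beta$ of the mass of $\pi$ lies in a ball of radius $\mathrm{poly}(n,p,1/\varepsilon,\log(1/\beta))$. On this ball, convexity and (5) give $F$ a polynomial Lipschitz constant. Log-concave sampling [24] then achieves total variation error $O(\beta)$ in time polynomial in the same quantities.

Thus each of our algorithms can be implemented, on every input, to within an exponentially small total variation distance $\beta'$ of its exact version. If $\delta>0$, take $\beta'\le\min\{\delta,10^{-4}\}$. This changes $\delta$ by a constant factor.

If $\delta=0$, project the output points onto $[-R,R]^d$ and round them to a grid of mesh $1/(nd)$. The set $\mathcal O$ of possible outputs is now finite, with $\log|\mathcal O|$ polynomial. With probability $10^{-4}$, output a uniform element of $\mathcal O$ instead. Every outcome then has probability at least $10^{-4}/|\mathcal O|$. For $\beta'\le10^{-5}\varepsilon/|\mathcal O|$, the sampling error changes each probability by a factor in $[e^{-\varepsilon},e^\varepsilon]$. The implementation is therefore $(3\varepsilon,0)$-DP, and we rescale $\varepsilon$.

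## D The analysis of PowerFilter

We use two concentration inequalities, for $u\ge1$.

- **(C1)** [22] If $\mathbb Ee^{\langle z,\xi\rangle}\le e^{z^\top\Sigma z/2}$ for all $z$, then $\|\xi\|^2\le2\operatorname{tr}\Sigma+3\|\Sigma\|u$ with probability $1-e^{-u}$.
- **(C2)** [23] If $X$ has $m$ independent $\mathcal N(0,\Sigma)$ columns with $\Sigma\preceq\mathbf I$, and $m\ge\operatorname{tr}\Sigma+u$, then $\|XX^\top/m-\Sigma\|\le C\sqrt{(\operatorname{tr}\Sigma+u)/m}$ with probability $1-e^{-u}$.

### D.1 Proof of Lemma 2.1

The two sums in the definition of a safe step are the weight removed from $G$ and the total weight removed. At most $n$ is removed overall, which proves (a).

For (b), let $u$ be a unit vector in the range of $\Pi$. The triangle inequality gives
$$|u^\top\mu|\sqrt{|G|/2}\le\Big(\sum_{i\in G}w_i(u^\top x_i)^2\Big)^{1/2}+\Big(\sum_{i\in G}w_i\big(u^\top(x_i-\mu)\big)^2\Big)^{1/2}\le\sqrt{n\lambda}+\sqrt{|G|}.$$
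Hence $|u^\top\mu|\le\sqrt{2k\lambda}+\sqrt2\le\sqrt{8k\lambda}$. ∎

### D.2 Products of decreasing matrices

Within an epoch, define
$$A_t=\frac1n\sum_iw^{(t)}_i\Pi_tx_ix_i^\top\Pi_t,\qquad B_t=\frac4\lambda A_t,\qquad M_1=\mathbf I,\qquad M_{t+1}=\mathbf I+B_tM_tB_t.$$
These matrices appear only in the analysis.

**Lemma D.1.** $\|A_T\cdots A_1\|\ge\|A_T\|^T$.

*Proof.* Let $a=\|A_T\|$, which we may assume is positive. We construct unit vectors $u_t$ in the range of $\Pi_t$ with $u_t^\top A_tu_t\ge a$. Start with a top eigenvector $u_T$ of $A_T$.

Given $u_t$, we have $\|A_tu_t\|\ge a$. Put $u_{t-1}=A_tu_t/\|A_tu_t\|$. This vector is fixed by $\Pi_t$, and hence by $\Pi_{t-1}$. Since $w^{(t-1)}\ge w^{(t)}$,
$$u_{t-1}^\top A_{t-1}u_{t-1}\ge u_{t-1}^\top A_tu_{t-1}=\frac{u_t^\top A_t^3u_t}{u_t^\top A_t^2u_t}\ge u_t^\top A_tu_t\ge a.$$
The middle inequality is $\mathbb EZ^3\ge\mathbb EZ^2\,\mathbb EZ$ for a nonnegative random variable $Z$, applied to the spectral measure.

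It follows that $\|A_1\cdots A_Tu_T\|\ge a^T$. Take the transpose. ∎

### D.3 The output of Sketch

**Lemma D.2.** *Condition on the history before a call to Sketch$(t)$. Suppose $\operatorname{tr}M_t\le2d$. Suppose also that for all $s<t$ we have $\|A_s\|\le\lambda$ and*
$$x_i^\top\Pi_sM_s\Pi_sx_i\le2\rho\tau_0\quad\text{whenever }w_i^{(s)}>0.\tag{6}$$
*Then all queries of the call satisfy (1) and (2). For any $n$ vectors $y$ fixed before the call, the output $V$ satisfies the following w.h.p.*

*(a) $\frac12y^\top M_ty\le\|V^\top y\|^2/m\le2y^\top M_ty$ for each of these vectors.*

*(b) Every unit vector $u$ with $V^\top u=0$ has $u^\top M_tu\le C_0d/m$, where $C_0$ is an absolute constant that does not depend on the constant in $m$.*

*Proof.* **The queries.** In (4), $\|y\|^2\le b$ on the support of $w^{(s)}$. So $\|\phi\|_F^2\le64bm\rho\tau_0/\lambda^2=O(m\rho d^2)$. For $\|Z\|_F=1$,
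$$\frac1n\sum_i\langle Z,\phi(x_i)\rangle^2\le\frac{64m\rho\tau_0}{\lambda^2}\operatorname{tr}(Z^\top A_sZ)=O(m\rho d).$$
As $m\rho=O(kL^3)$, conditions (1) and (2) hold for every value of $V_s$.

**A linear process.** Let $E_j$ be the noise in the answer used to form $V_j$, with $E_1=0$. Define
$$X_s=\sum_{j\le s}B_{s-1}\cdots B_j\Xi_j,\qquad Y_s=\sum_{j\le s}B_{s-1}\cdots B_jE_j,$$
where an empty product is $\mathbf I$. The matrices $B_j$ are fixed by the conditioning, so $X_s$ has independent $\mathcal N(0,M_s)$ columns. Taking conditional expectations over $E_s,E_{s-1},\dots$ in turn gives, for every fixed $Z$,
$$\mathbb Ee^{\langle Z,Y_s\rangle}\le\exp\big(\sigma^2\operatorname{tr}(Z^\top M_sZ)/2\big),\qquad\sigma=1/20.\tag{7}$$

Fix $y$ and let $g^2=m\,y^\top M_sy$. W.h.p., $\|X_s^\top y\|\in[0.9g,1.1g]$ by chi-squared concentration. Also w.h.p., $\|Y_s^\top y\|\le\sqrt5\,\sigma g\le0.12g$, by (7) and (C1) with $u=m$. Hence $X_s+Y_s$ satisfies the inequalities in (a), with $M_s$ in place of $M_t$.

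Take a union bound over the given vectors and all vectors $\Pi_sx_i$ with $s<t$. If $V_s=X_s+Y_s$, then (6) shows that the indicator in (4) equals one on every point of positive weight. So $V_{s+1}=B_sV_s+\Xi_{s+1}+E_{s+1}=X_{s+1}+Y_{s+1}$. By induction $V=X_t+Y_t$, which proves (a).

**Part (b).** Put $\beta=C_0d/m$, $N=(M_t+\beta\mathbf I)^{-1/2}$ and $\widetilde M=NM_tN$. Then $\widetilde M\preceq\mathbf I$ and $\operatorname{tr}\widetilde M\le2m/C_0$. For large $C_0$, (C2) gives w.h.p.
$$\|NX_tX_t^\top N/m-\widetilde M\|\le1/4.$$
For a fixed unit vector $a\in\mathbb R^m$, (7) and (C1) give $\|NY_ta\|^2\le10\sigma^2m$ with probability $1-e^{-3m}$. A $\frac12$-net of size $5^m$ then gives $\|NY_t\|\le2\sigma\sqrt{10m}<\sqrt m/2$ w.h.p.

Suppose $u$ is a unit vector with $u^\top M_tu>\beta$, and let $z=N^{-1}u$. Then $z^\top\widetilde Mz\ge\|z\|^2/2$. Therefore
$$\|X_t^\top u\|\ge\sqrt m\,\|z\|/2>\|Y_t^\top u\|,$$
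so $V^\top u\ne0$. ∎

### D.4 Proof of Lemma 2.4

We prove the following by induction over all steps. The set $G$ keeps weight at least $|G|/2$, the weighted second moment on $U^\perp$ has norm at most $\lambda$, and the hypotheses of Lemma D.2 hold. We work on the event that every use of that lemma succeeds and every answer in step 3 has error at most $\tau_0$. The scalar queries of step 3 have $\phi^2/\sigma^2=O(L^5)$, so they satisfy (1) and (2).

**Initialization.** The average of $\|P_{U^\perp}x_i\|^2$ over $G$ is $O(d)$, which is at most $b/10$. So the first truncation removes at most $|G|/10$ from $G$. Afterwards the second moment has norm at most $b=\lambda$.

**Clean scores are small.** After step 1, Lemma D.2(b) gives $\|\Pi_tM_t\Pi_t\|\le C_0d/m$, and Lemma 2.1(b) gives $\|\Pi_t\mu\|^2\le8k\lambda$. Apply Lemma D.2(a) to the second call, with the vectors $\Pi_tx_i$. This gives
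$$\frac1{|G|}\sum_{i\in G}\tau(x_i)\le4\operatorname{tr}M_t+4\mu^\top\Pi_tM_t\Pi_t\mu\le8d+\frac{32C_0k}m\lambda d\le\tau_0.\tag{8}$$
The last step uses $\lambda\ge6400$ and $m\ge25600C_0k$.

**Little clean weight is lost.** By (8) and Markov's inequality, step 2 removes at most $|G|/\rho$ from $G$. Over the whole run this is at most $|G|/10$.

An update in step 3 occurs only if $\frac1n\sum_iw_i\tau(x_i)\ge10\tau_0$. By (8) it is safe. It removes total weight at least $10n/\rho$, so there are at most $\rho$ updates. By Lemma 2.1(a), $G$ always keeps weight at least $7|G|/10$.

**The trace stays bounded.** Step 2 and Lemma D.2(a) give (6) for $s=t$. When step 3 ends, $\frac1n\sum_iw_i\tau(x_i)\le12\tau_0$, and so $\operatorname{tr}(A_tM_t)\le24\tau_0$. Since $A_t^2\preceq\lambda A_t$,
$$\operatorname{tr}M_{t+1}\le d+\frac{16}\lambda\cdot24\tau_0\le2d.$$

**Each epoch halves the norm.** We have $M_{T+1}\succeq(B_T\cdots B_1)(B_T\cdots B_1)^\top$. By Lemma D.1,
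$$(4\|A_T\|/\lambda)^{2T}\le\operatorname{tr}M_{T+1}\le2d.$$
Thus $\|A_T\|\le\lambda/2$, which completes the induction.

At termination $\lambda<6400$, so Lemma 2.1(b) gives $\mathrm{dist}(\mu,U)=O(\sqrt k)$. There are $O(L^2)$ iterations. Each adds at most $m=O(kL)$ dimensions and makes $O(L^2)$ queries. ∎

## E Algorithm and analysis of Compress

**Algorithm.** Work in orthonormal coordinates of $W$, and write $z=P_Wx$. Let $b=CD$ and start with $w(x)=\mathbf 1\{\|z\|^2\le b\}$. Let $A=\frac1n\sum_iw_iz_iz_i^\top$ for the current weights. Repeat the following.

1. Set $H=(b+1)\mathbf I$ and update it $\lceil\log(2b+2)\rceil$ times. In each update, query $\phi(x)=w(x)H^{-1/2}zz^\top H^{-1/2}$ with $\sigma=1/(C\sqrt{DL})$. Let $K$ be the symmetric part of the answer, and set $H\leftarrow H^{1/2}KH^{1/2}+H/10+\mathbf I$.
2. If $H$ has fewer than $80k$ eigenvalues above $80$, return the span $W'$ of their eigenvectors.
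3. Otherwise, let $N=\sum_{j\le80k}u_ju_j^\top/h_j$, where $(h_j,u_j)$ are the top eigenpairs of $H$. Multiply $w(x)$ by $1-z^\top Nz/b$.

**Proof of Lemma 2.5.** By Markov's inequality, the initial truncation removes at most $|G|/10$ from $G$.

*Step 1.* Suppose $H\succeq A+\mathbf I$, as is true initially. Then $\|\phi\|_F\le b$. For $\|Z\|_F=1$,
$$\frac1n\sum_i\langle Z,\phi(x_i)\rangle^2\le b\operatorname{tr}\big(ZH^{-1/2}AH^{-1/2}Z^\top\big)\le b.$$
Since $b^2/\sigma^2=O(k^3L^{10})$, $b/\sigma^2=O(k^2L^7)$ and $k\le d$, conditions (1) and (2) hold.

By a net argument, the noise has spectral norm $O(\sigma\sqrt{D+L})\le1/10$ w.h.p. The updated matrix then lies between $A+\mathbf I$ and $A+\mathbf I+H/5$. Iterating, step 1 ends with
$$A+\mathbf I\preceq H\preceq2(A+\mathbf I).$$

*Step 3.* We have $\operatorname{tr}N\le k$, so
$$\frac1n\sum_iw_iz_i^\top Nz_i\ge\operatorname{tr}\big((H/2-\mathbf I)N\big)\ge39k.$$
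Let $w_G=\sum_{i\in G}w_i$, and let $\nu$ be the weighted mean of the $z_i$ over $G$. Then $w_G\nu\nu^\top\preceq nA\preceq nH$. As $N\preceq H^{-1}$, this gives $w_G\nu^\top N\nu\le n$. The weighted mean minimizes the weighted quadratic loss, so
$$\sum_{i\in G}w_iz_i^\top Nz_i\le\sum_{i\in G}w_i(z_i-P_W\mu)^\top N(z_i-P_W\mu)+w_G\nu^\top N\nu\le k|G|+n\le2k|G|.$$

The step is therefore safe, and it removes total weight at least $39kn/b$. So there are $O(L^3)$ rounds of $O(L)$ queries each, and $G$ keeps weight at least $0.8|G|$.

At termination, $A$ has norm at most $80$ on $W\cap W'^\perp$. Lemma 2.1(b) finishes the proof. ∎

## F Algorithm and analysis of Halve

**Algorithm.** Write $z=P_Ux$. Let $r=\Delta/1000$ and $q=\lceil C\log(kQ)\rceil$. Draw $\Phi\in\mathbb R^{q\times d}$ with i.i.d. $\mathcal N(0,1/q)$ entries. For each $y\in\mathcal L$ and each $a\in(r/\sqrt q)\mathbb Z^q$ with $\|a\|\le3\Delta$, define the *region*
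$$\{x:\ \|z-y\|\le2\Delta,\ \ \|\Phi(z-y)-a\|\le3r\}.$$
By a volume bound, there are at most $2k\cdot2^{O(q)}=(kQ)^{O(1)}$ regions.

1. For $j=1,\dots,2k$, select a region by (P3) with budget $\varepsilon/(C\kappa Q)$. The score is the number of data points in the region that lie in no earlier selected region. Let the *cell* $\mathcal C_j$ be the selected region minus the earlier ones, and let $y_j$ be its list point.
2. Query $(\mathbf 1\{x\in\mathcal C_j\})_j$ with $\sigma=1/(Ck\sqrt L)$, and call the answer $(\tilde p_j)_j$. Keep the indices with $\tilde p_j\ge1/(4k)$.
3. For the kept indices, query $\big(\mathbf 1\{x\in\mathcal C_j\}(z-y_j)/\tilde p_j\big)_j$ with $\sigma=\Delta/(C\sqrt{dL})$, and call the answer $(g_j)_j$. Return the points $y_j+P_Ug_j$.

**Proof of Lemma 2.6.** Let $\nu=P_U\mu$, and let $y^*\in\mathcal L$ be within $\Delta$ of $\nu$. Call $i$ *distorted* unless
$$\tfrac12\|z_i-\nu\|\le\|\Phi(z_i-\nu)\|\le2\|z_i-\nu\|.$$
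Each index is distorted with probability at most $2e^{-cq}$. So with probability $1-1/(2000Q)$, at most $n/(1000k)$ indices are distorted and $\|\Phi(\nu-y^*)\|\le2\Delta$.

*One cell is good.* By Markov's inequality, at least $3|G|/4$ points of $G$ satisfy $\|z_i-\nu\|\le2\sqrt D\le r$. Let $G'$ be the undistorted ones, so $|G'|>0.74n/k$. A single region contains $G'$: take $y^*$ and the lattice point nearest to $\Phi(\nu-y^*)$.

W.h.p., each selection is within $O(L\kappa Q/\varepsilon)\le n/(5k)$ of the best score. So every cell, up to and including the first one that meets $G'$, has more than $n/(2k)$ points. The cells are disjoint, so some cell does meet $G'$. Let $\mathcal C_j$ be the first.

An undistorted point of $\mathcal C_j$ has $\|\Phi(z_i-\nu)\|\le6r+2r$, and hence $\|z_i-\nu\|\le16r$. Every point of $\mathcal C_j$ has $\|z_i-\nu\|\le4\Delta+r$, and at most a $1/500$ fraction are distorted. The mean $\bar z$ of this cell therefore satisfies $\|\bar z-\nu\|\le0.03\Delta$.

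*The queries.* Let $p_l$ be the fraction of the data in $\mathcal C_l$. The first query has $\|\phi\|^2/\sigma^2=O(k^2L)$, so it satisfies (1) and (2). W.h.p., $|\tilde p_l-p_l|\le1/(100k)$ for all $l$.

The second query has $\|\phi\|^2/\sigma^2=O(k^2dL)$, which gives (1). Its second moment is block diagonal, with blocks of norm at most $4\Delta^2p_l/\tilde p_l^2=O(k\Delta^2)$, which gives (2). W.h.p., the noise in block $j$ has norm at most $\Delta/10$.

Without noise, the $j$-th output is $y_j+(p_j/\tilde p_j)(\bar z-y_j)$, and $|p_j/\tilde p_j-1|\le0.03$. The output is thus within $(0.03+0.06+0.1)\Delta<\Delta/2$ of $\nu$. ∎

## G Proofs of the main theorems

### G.1 Proof of Theorem 4

**Differential privacy guarantee.** The data is accessed through at most one histogram, $Q$ queries and $2kQ$ selections. These are private by (P4), Proposition 2.3 and (P1), respectively. Everything else is post-processing. Appendix C.3 gives the implementation.

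**Accuracy.** Suppose $\delta>0$. The ball of radius $2\sqrt d$ about $\mu$ contains at least $3n/(4k)$ points. The shifted grid cuts it with probability at most $d\cdot4\sqrt d/(Cd^{3/2})\le0.001$. W.h.p., all histogram noise is at most $n/(10k)$. Then the cube containing this ball is reported, and every reported cube holds at least $n/(2k)$ points. So $|\mathcal L|\le2k$ and $\mathrm{dist}(\mu,\mathcal L)\le\Delta$. If $\delta=0$, these two facts are immediate.

The lemmas now apply in sequence.

- Lemma 2.6 gives $\mathrm{dist}(\mu,\mathcal L_1)=O(\sqrt d)$.
- Lemma 2.4 gives $\mathrm{dist}(\mu,U_1)=O(\sqrt k)$ and $\dim U_1\le D=\Theta(kL^3)$.
- Since $\mathcal L_1\subset U_1$, projecting $\mu$ onto $U_1$ does not increase its distance to $\mathcal L_1$. So Lemma 2.6 gives $\mathrm{dist}(P_{U_1}\mu,\mathcal L_2)=O(\sqrt D)$.
- Hence $\|P_W\mu\|=O(\sqrt D)$ for $W=U_1\cap\mathcal L_2^\perp$. Lemma 2.5 gives $\dim U_2\le82k$ and $\mathrm{dist}(\mu,U_2)=O(\sqrt k)$.
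- Since $\mathcal L_2\subset U_2\subseteq U_1$, the last refinement returns a point within $O(\sqrt k)$ of $P_{U_2}\mu$.

There are $O(L+\log R)$ calls to Halve and at most $Q$ queries in total. The failure probabilities sum to less than $0.01$. ∎

### G.2 Proof of Theorem 5

Let $\xi_1,\dots,\xi_n$ be the clean points minus $\mu$. With probability $0.99$, for all nonempty $J\subseteq[n]$,
$$\Big\|\sum_{i\in J}\xi_i\xi_i^\top\Big\|\le C\Big(d+|J|\log\frac{en}{|J|}\Big),\qquad\Big\|\sum_{i=1}^n\xi_i\Big\|+\Big\|\sum_{i=1}^n\xi_i\xi_i^\top-n\mathbf I\Big\|\le C\sqrt{nd}.\tag{9}$$
The first bound follows from $\mathbb Ee^{\langle u,\xi\rangle^2/4}\le\sqrt2$ for unit $u$, a Chernoff bound, and a union bound over $J$ and a net of the sphere. The second is standard sub-Gaussian concentration for $n\ge d$.

Let $G$ be the surviving clean points. Since $n\ge d/\gamma$, (9) bounds their second moment about $\mu$ by $C\log(2/\gamma)\mathbf I$. After scaling, Theorem 4 gives at most $2k$ candidates. One of them, $y^*$, is within $r_1=O(\sqrt{k\log(2/\gamma)})$ of $\mu$.

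Let $U$ be the span of the candidates, and let $t=\lceil\eta n/4\rceil$. By (9), the average of $\|P_U\xi_i\|^2$ over any $t$ indices is at most
$$r_2^2:=2kC\big(d/t+\log(en/t)\big)=O(k\log(2/\eta)).$$
So fewer than $\eta n/4$ clean points have $\|P_U\xi_i\|>r_2$. This holds although $U$ depends on the data.

Let $r=r_1+r_2$. For each candidate $y$, release the count $|\{i:\|P_Ux_i-y\|\le r\}|$ with Laplace noise of scale $C\kappa/\varepsilon$. This is private by (P1). With probability $0.99$, every error is at most $\eta n/4$. Keep the candidates whose noisy count is at least $n/(\ell+1)+\eta n/2$. Output a maximal subset of them with pairwise distances greater than $2r$.

The true count of $y^*$ is at least $\gamma n-\eta n/4=n/(\ell+1)+3\eta n/4$. So $y^*$ is kept, and some output point is within $2r+r_1$ of $\mu$. The output points count disjoint sets, each of size greater than $n/(\ell+1)$. Hence there are at most $\ell$ of them. On the failure event, truncate the list to $\ell$ points. ∎

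### G.3 Proof of Theorem 6

Apply Theorem 5 with $\ell=1$, $k=2$ and $\eta=1/2-\alpha$. This proves the claim for $\alpha\ge1/10$. For $\alpha<1/10$, it gives a point within $O(1)$ of $\mu$.

Put $\omega=\alpha\sqrt{\log(1/\alpha)}$ and $\psi=\alpha\log(1/\alpha)$. We show that one draw from (3) turns a point $y$ with $\|y-\mu\|\le r$ into a point with error $O(\omega+r\sqrt\alpha)$. Two draws then reduce the error from $O(1)$ to $O(\sqrt\alpha)$, and then to $O(\omega)$.

We have $\sqrt{d/n}\le\omega$. So (9) and Cauchy–Schwarz show that every $v\in[0,1]^n$ with $\sum_i(1-v_i)\le3\alpha n$ satisfies
$$\Big\|\sum_iv_i\xi_i\Big\|=O(\omega n),\qquad\Big\|\sum_iv_i\xi_i\xi_i^\top-n\mathbf I\Big\|=O(\psi n).$$
Let $z_i=x_i-y$. For such $v$ supported on $G$, expanding $z_i=\xi_i+(\mu-y)$ gives
$$\|\bar z_v-n(\mu-y)\|=O((\omega+\alpha r)n),\qquad\|\Sigma_v-n\mathbf I\|\le e_0:=C(\psi+r^2)n.\tag{10}$$

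Set $\Lambda=n+e_0$, and replace by zero every $z_i$ with $\|z_i\|^2>\Lambda$. By (10), this changes no point of $G$, and $v=\mathbf 1_G$ shows that $\min F\le\alpha n$. Draw $\theta\sim\pi$. Since $n\ge Cd/(\alpha\varepsilon)$, Lemma 2.2(b) gives $F(\theta)\le2\alpha n$ with probability $0.99$.

Let $(v,s)$ attain $F(\theta)$. Split $v=v'+v''$ into its parts on and off $G$. Then (10) applies to $v'$, so
$$(\Lambda\mathbf I-\Sigma_v)+\Sigma_{v''}=\Lambda\mathbf I-\Sigma_{v'}\preceq2e_0\mathbf I.$$
Both terms on the left are positive semidefinite. The constraint in (3) therefore gives $\|\theta-\bar z_v\|^2\le2e_0s\le4e_0\alpha n$. Cauchy–Schwarz gives $\|\bar z_{v''}\|^2\le2e_0\alpha n$. Combining these with (10),
$$\|y+\theta/n-\mu\|=O\Big(\sqrt{\alpha(\psi+r^2)}+\omega+\alpha r\Big)=O(\omega+r\sqrt\alpha).$$
Privacy follows from Lemma 2.2(a) and composition. ∎

## H Proof of Theorem 7

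For (a)–(c), the dataset consists of $m=\gamma n$ clean points followed by zeros. We use group privacy: if $S$ and $S'$ differ in $t$ entries, then
$$\mathbb P(\mathcal A(S)\in E)\le e^{t\varepsilon}\big(\mathbb P(\mathcal A(S')\in E)+\delta/\varepsilon\big).\tag{11}$$

**(a)** We replace the error vector of the usual fingerprinting argument by a smooth average over the list. For an output $(y_j)_j$, define
$$u_j=\frac{\|y_j-\mu\|^2}{r^2},\qquad p_j=\frac{e^{(1-u_j)/2}}{1+\sum_le^{(1-u_l)/2}},\qquad g(\mu)=\sum_jp_j(y_j-\mu).$$
Splitting the sum at $u_j=4\log(2\ell)$ shows that $\sum_jp_ju_j\le C\log(2\ell)$. Hence $\|g\|\le b:=r\sqrt{C\log(2\ell)}$.

Since $\nabla_\mu p_j=p_j(y_j-\mu-g)/r^2$,
$$-\operatorname{div}g=d\sum_jp_j-\sum_jp_ju_j+\|g\|^2/r^2.$$
When the algorithm succeeds, $\sum_jp_j\ge1/2$. So $\mathbb E[-\operatorname{div}g]\ge0.45d-C\log(2\ell)\ge d/3$.

Draw $\mu\sim\mathcal N(0,s^2\mathbf I)$. Integrating by parts in $\mu$, with the data and the output held fixed, gives
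$$\sum_{i\le m}\mathbb E\langle g,x_i-\mu\rangle=\mathbb E[-\operatorname{div}g]+\mathbb E\langle g,\mu\rangle/s^2\ge d/3-b\sqrt d/s.$$

For the output laws $P,P'$ on neighboring datasets and a bounded function $f$, privacy implies
$$\mathbb E_Pf\le\mathbb E_{P'}f+2\varepsilon\mathbb E_{P'}|f|+2\delta\|f\|_\infty.$$
Apply this to $f=\langle g,x_i-\mu\rangle$, where the neighbor has $x_i$ replaced by zero. Given $\mu$, the output on the neighbor is independent of $x_i$. After averaging over the data, the three terms on the right are therefore at most $0$, $2\varepsilon b$ and $2\delta b\sqrt d$. So each summand is at most $4\varepsilon b$. Letting $s\to\infty$ gives $m\ge d/(12\varepsilon b)$.

**(b)** Let $f(\mu)$ be the probability that the output on the all-zero dataset has a point within $r$ of $\mu$. By (11), $0.9\le e^{m\varepsilon}(f(\mu)+\delta/\varepsilon)$. Let $\|\mu\|\to\infty$, so that $f(\mu)\to0$.

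**(c)** The ball of radius $R$ contains at least $(R/2r)^d$ points at pairwise distances greater than $2r$. The values of $f$ at these points sum to at most $\ell$, and each is at least $0.9e^{-m\varepsilon}$.

**(d)** Split the positions into sets $J_1,J_2$ of size $\alpha n$ and a set $J_0$ of size $t=(1-2\alpha)n$. Fill $J_1$ from $\mathcal N(\mu,\mathbf I)$ and $J_2$ from $\mathcal N(\mu',\mathbf I)$.

First fix $\mu,\mu'$ with $\|\mu-\mu'\|>2r$. Filling $J_0$ from either Gaussian gives a valid instance for that mean. So (11) gives $0.9\le e^{t\varepsilon}(0.1+0.1)$, and $t\ge1/\varepsilon$.

Next draw $\mu\sim\mathcal N(0,\mathbf I)$ and fill $J_0$ from $\mathcal N(\mu,\mathbf I)$. Let $\mu'$ be an independent draw from the posterior of $\mu$ given the points in $J_0$, and then fill $J_1$ and $J_2$. By symmetry, the same dataset is a valid instance for $\mu$ and for $\mu'$. So $\|\mu-\mu'\|\le2r$ with probability at least $0.8$. But $\mu-\mu'\sim\mathcal N(0,\frac2{t+1}\mathbf I)$, which forces $t+1\ge cd/r^2$. ∎
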